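# HOW MANY CLASSES DOES AN ADAPTIVE ESTIMATOR OF LOCATION NEED?

Claude

*Autonomous unpublished manuscript*

A sample of size $n$ from an unknown symmetric density with finite Fisher information is grouped into intervals by $N\to\infty$ cut points. The cut points are common to all observations and are chosen before sampling, but are otherwise arbitrary. The best rate at which the center can be estimated at every such density is shown to be $n^{-1/2}+N^{-3}$ for nonrandom cut points and $n^{-1/2}+N^{-4}$ for random ones. Nonrandom cut points can be chosen to permit asymptotic efficiency at every such density if and only if $N/n^{1/6}\to\infty$. For random cut points, the condition is $\liminf N/n^{1/8}>0$. The bounds are attained by classes arranged like the marks on a vernier scale.

*Key words and phrases.* Adaptive location estimator, grouped data, round-off, lower bound, randomized design, Fisher information.

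## 1. Introduction

Let $X_1,\dots,X_n$ be independent with common density $g(x)=f(x-\theta)$. The real parameter $\theta$ is to be estimated. All that is known of $f$ is that it belongs to the set $\mathcal F$ of even, absolutely continuous densities with $I(f)=\int\ell^2f<\infty$, where $\ell=-f'/f$.

The observations are not recorded exactly. A set $\Pi_n$ of at most $N=N_n$ cut points divides the line into intervals, closed on the right, called classes. An estimator $\hat\theta_n$ may use only $\Pi_n$ and the class of each $X_i$. The sequence $\{\Pi_n\}$ is a *fixed rule* if it is nonrandom. It is a *randomized rule* if $\Pi_n$ is drawn from a known distribution, independently of the sample. We ask how large $N$ must be for some rule and estimator to have one of the following properties.

(1) $\hat\theta_n$ *has rate* $r_n$. That is, $\hat\theta_n-\theta=O_p(r_n)$ at every $(\theta,f)\in\mathbb R\times\mathcal F$.

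(2) $\hat\theta_n$ *is adaptive*. That is, at every $(\theta,f)\in\mathbb R\times\mathcal F$,
$$n^{1/2}(\hat\theta_n-\theta)=n^{-1/2}I^{-1}(f)\sum_{i=1}^n\ell(X_i-\theta)+o_p(1).$$

For exact observations, property (2) was anticipated by Stein (1956) and achieved on all of $\mathcal F$ by Beran (1974) and Stone (1975); see Bickel (1982) for the general theory. Beran (1978) obtained it by minimizing the Hellinger distance between a density estimate and its reflection. He also proved that this estimator is stable under contiguous asymmetric perturbations along which the Fisher information converges. In Section 4 of that paper, he pointed out that these perturbations do not describe round-off, and suggested that a rounding operation could be built into the estimator. We determine how coarse such an operation can be, whatever the estimator and wherever the cut points are placed.

Recent work on the symmetric location model treats shape constraints and finite-sample optimality, for exact observations (Laha (2021), Compton and Valiant (2025), Wang and Gao (2026)). Location estimation from coarse data has mostly been studied for a density of known form (Kulldorff (1961), Kipnis and Duchi (2022), Kalavasis et al. (2026)). In that setting, the information in a grouped observation tends to $I(f)$ whenever the cut points become dense, however slowly. For unknown densities, the closest precedents are the theory of Sheppard's corrections, reviewed by Schneeweiss, Komlos and Ahmad (2010), and Bhattacharya's (1967) estimator of a shift between two samples, one of which is grouped. We know of no earlier lower bound for an unknown symmetric density that covers arbitrary cut points.

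For $N_n\to\infty$, Theorems 1 to 4 give the following necessary and sufficient conditions.

| | Fixed rules | Randomized rules |
|---|---|---|
| Rate $r_n$ is attainable | $n^{-1/2}+N^{-3}=O(r_n)$ | $n^{-1/2}+N^{-4}=O(r_n)$ |
| Rate $n^{-1/2}$ is attainable | $\liminf N/n^{1/6}>0$ | $\liminf N/n^{1/8}>0$ |
| Adaptation is attainable | $N/n^{1/6}\to\infty$ | $\liminf N/n^{1/8}>0$ |

Thus ignorance of $f$, which costs nothing asymptotically with exact data, forces the number of classes to grow as a power of $n$. The usual choice of fixed classes of equal width is not optimal, since it cannot give a rate better than $N^{-2}$. The two kinds of rule also differ at their critical sizes. A randomized rule can give full efficiency as soon as a root-$n$ rate is possible, and a fixed rule cannot.

The exponents have a simple explanation. Symmetry compares the mass to the left of one point with the mass to the right of its mirror image. It is therefore informative through pairs of cut points whose midpoint is near $\theta$. There are at most $N^2$ midpoints, so the nearest is typically at distance at least of order $h=N^{-2}$. Under finite Fisher information, linear interpolation of the distribution function across this distance has error of order $h^{3/2}$ at the worst location and $h^2$ at a random one.

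Several ideas are borrowed. Covering an interval by the sums of two short progressions is the standard construction of an additive basis (Rohrbach (1937)). The gain from randomization, and the use of a prior to limit that gain, parallel Bakhvalov's (1959) results on quadrature. Our prior is a version of Shavgulidze's quasi-invariant measure on diffeomorphisms (see Bogachev (2010)). Combining many odd estimating functions to reach efficiency follows Newey (1988), among others. The obstruction at $N\asymp n^{1/6}$ resembles Bakushinskii's (1984) theorem on regularization with an unknown noise level. As in Ritov and Bickel (1990), failure is shown at densities that do not change with $n$.

Cut points that depend on earlier observations, or that vary between observations, are not considered. The estimators are constructed to show that the bounds are sharp, and no claim is made about their behavior in small samples.

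## 2. Lower bounds

Throughout, $\alpha=3$ for fixed rules and $\alpha=4$ for randomized rules. The letter $C$ denotes constants that do not depend on $n$.

An even density $f$ belongs to $\mathcal F$ exactly when $s=f^{1/2}$ belongs to the Sobolev space $H^1(\mathbb R)$, and then $I(f)=4\|s'\|_2^2$. Hence $\mathcal F$ is complete in the metric
$$d(f_0,f_1)=\|s_0-s_1\|_2+\|s_0'-s_1'\|_2 .$$
Convergence in $d$ implies convergence in both Hellinger distance and Fisher information. Truncating $s$ smoothly and renormalizing shows that compactly supported densities are dense in $\mathcal F$. Convolving $s$ with a normal density shows the same for smooth positive densities.

**Theorem 1.** *Consider any fixed or randomized rule with at most $N_n$ cut points, and any estimator. Suppose that $r_n>0$ and*
$$\liminf_{n\to\infty}\frac{r_n}{n^{-1/2}+N_n^{-\alpha}}=0 .$$
*Then the set of $(\theta,f)$ at which $\hat\theta_n-\theta=O_p(r_n)$ is of the first category in $\mathbb R\times\mathcal F$. In particular, $\hat\theta_n$ does not have rate $r_n$.*

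**Theorem 2.** *If the rule is fixed and $\liminf N_n/n^{1/6}<\infty$, no estimator is adaptive.*

By Baire's theorem, the failure in Theorem 1 occurs in every open set of parameters. It is not avoided, for example, by assuming that $f$ is $d$-close to the normal density.

The proofs use three lemmas. The first produces an *odd* function which, when centered at $\theta$, equals one at every cut point.

**Lemma 1.** *Let $J$ be a bounded open interval and let $\Pi$ have at most $N$ points. Put*
$$W(\theta)=\sum_{x,y\in\Pi}\Big|\theta-\frac{x+y}2\Big|^{-3},\qquad J(\Pi)=\{\theta\in J:W(\theta)\le 2^{14}|J|^{-3}N^6\}.$$
*Then $J(\Pi)$ has measure at least $7|J|/8$. For each $\theta\in J(\Pi)$ there is an odd, infinitely differentiable function $\sigma$, vanishing near zero, such that $|\sigma|\le1$,*
$$\sigma(x-\theta)=1\qquad\text{for every }x\in\Pi,\tag{2.1}$$
*and, with $C$ depending only on $|J|$,*
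$$\|\sigma'\|_\infty\le CN^2,\quad \|\sigma''\|_\infty\le CN^4,\quad \|\sigma''\|_2\le CN^3,\quad\|\sigma'''\|_2\le CN^5.\tag{2.2}$$

**Proof.** Let $\varepsilon=|J|/(32N^2)$. The points within $\varepsilon$ of some midpoint form a set of measure at most $|J|/16$. The integral of $W$ over the complement of this set is at most $N^2\varepsilon^{-2}=2^{10}|J|^{-2}N^6$. Markov's inequality gives the first assertion.

If $\theta\in J(\Pi)$, the numbers $|x-\theta|$, $x\in\Pi$, are positive and distinct. List them as $z_1<\dots<z_m$, and let $e_j$ be the sign of the corresponding $x-\theta$. Set $z_0=e_0=0$ and $d_j=z_j-z_{j-1}$. Fix a smooth nondecreasing function $\omega$ on $[0,1]$ that equals $0$ near $0$ and $1$ near $1$. Define
$$\sigma(z)=e_{j-1}+(e_j-e_{j-1})\,\omega\big((z-z_{j-1})/d_j\big),\qquad z_{j-1}\le z\le z_j .$$
Put $\sigma=e_m$ beyond $z_m$, and extend $\sigma$ as an odd function. Then (2.1) holds.

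Only indices with $e_j\ne e_{j-1}$ contribute to the derivatives of $\sigma$. For such an index $j\ge2$, $d_j=|x+y-2\theta|$, where $x,y$ are the two cut points involved. Also $d_1=|x-\theta|$ for a cut point $x$. Distinct indices use distinct pairs. Summing over these indices, we obtain
$$\sum d_j^{-3}\le W(\theta)\le CN^6 .$$
In particular, each of them has $d_j^{-1}\le CN^2$. Since $\|\sigma^{(r)}\|_\infty\le C\max d_j^{-r}$ and $\|\sigma^{(r)}\|_2^2\le C\sum d_j^{1-2r}$ for $r=1,2,3$, (2.2) follows. ∎

Suppose $f\in\mathcal F$ vanishes outside $[-R,R]$, and let $\xi$ have density $f$. For $Z\in C[0,R]$, let $\Phi_Z$ be the odd increasing function defined by
$$\Phi_Z(x)=\int_0^x\exp\Big(\int_0^yZ(u)\,du\Big)dy,\qquad 0\le x\le R .$$
Let $f_Z$ be the density of $\Phi_Z(\xi)$.

**Lemma 2.** *The density $f_Z$ belongs to $\mathcal F$, and $d(f_Z,f)\to0$ as $\|Z\|_2\to0$.*

**Proof.** Extend $Z$ to be odd and to vanish outside $[-R,R]$, and extend $\Phi=\Phi_Z$ accordingly. The function $s_Z=f_Z^{1/2}$ is even and satisfies $s_Z\circ\Phi=s\,(\Phi')^{-1/2}$. It is therefore absolutely continuous, and
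$$\|s_Z'\|_2^2=\int(\Phi')^{-2}\,(s'-sZ/2)^2<\infty .$$
As $\|Z\|_2\to0$, $\Phi'\to1$ uniformly. Since $s$ is bounded, $\|s_Z'\|_2\to\|s'\|_2$. Also $s_Z\to s$ pointwise, and hence in $L_2$, because all these functions have norm one. It follows that $s_Z'\to s'$ weakly in $L_2$. Convergence of the norms makes this convergence strong. ∎

The third lemma is a standard consequence of Girsanov's theorem.

**Lemma 3.** *Let $B$ be a Brownian motion on $[0,R]$ and let $b$ be a continuous adapted process. For every $\gamma>0$, the total variation distance between the laws of $B$ and $B+\int_0^{\cdot}b$ is at most $\gamma+P(\|b\|_2\ge\gamma)$.*

**Proof.** Let $b^*$ equal $b$ until $\int_0^xb^2$ reaches $\gamma^2$, and zero afterwards. By Girsanov's theorem, $B+\int_0^\cdot b^*$ is a Brownian motion under the probability
$$dQ=\exp\Big(-\int b^*\,dB-\tfrac12\|b^*\|_2^2\Big)dP .$$
Since $E\log(dP/dQ)\le\gamma^2/2$, Pinsker's inequality bounds the distance between $P$ and $Q$ by $\gamma$. Finally, $b^*=b$ when $\|b\|_2<\gamma$. ∎

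**Proof of Theorem 1.** For each positive integer $M$, let
$$A_M=\{(\theta,f):P_{\theta,f}(|\hat\theta_n-\theta|>Mr_n)\le1/8\ \text{ for all }n\ge M\}.\tag{2.3}$$
Every parameter at which $\hat\theta_n-\theta=O_p(r_n)$ belongs to some $A_M$. For fixed $n$, the law of the data is continuous in $(\theta,f)$ in total variation. By Fatou's lemma, the probability in (2.3) is lower semicontinuous, so $A_M$ is closed. It suffices to prove that its interior is empty.

Suppose that $A_M$ contains the product of a bounded open interval and an open ball $\mathcal B\subset\mathcal F$. Let $J$ be the middle third of the interval. We may assume that the center $f$ of $\mathcal B$ vanishes outside some $[-R,R]$.

Put $t=3Mr_n$. After passing to a subsequence, either $n^{1/2}t\to0$ or $N^\alpha t\to0$. For large $n$, all $\theta\in J$ and all $f_0,f_1\in\mathcal B$,
$$P_{\theta,f_0}(\hat\theta_n\le\theta+t/2)\ge\tfrac78,\qquad P_{\theta+t,f_1}(\hat\theta_n\le\theta+t/2)\le\tfrac18 .\tag{2.4}$$

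If $n^{1/2}t\to0$, then $n\|s(\cdot-t)-s\|_2^2\le nt^2\|s'\|_2^2\to0$. The total variation distance between the laws of the ungrouped sample under $(\theta,f)$ and $(\theta+t,f)$ then tends to zero, contradicting (2.4).

Assume from now on that $N^\alpha t\to0$. Given $\Pi$ and $\theta\in J(\Pi)$, take $\sigma$ from Lemma 1 and put
$$\chi(z)=z-t\sigma(z),\qquad a=\chi''/\chi' .$$
The function $\chi$ is odd, $\chi'(0)=1$, and $1/2\le\chi'\le2$ for large $n$. By (2.1), the increasing map $x\mapsto\theta+t+\chi(x-\theta)$ fixes every cut point. It therefore preserves every class. Differentiating $\log(\chi\circ\Phi_Z)'$ shows that, on $[-R,R]$,
$$\chi\circ\Phi_Z=\Phi_{Z+H},\qquad H=a(\Phi_Z)\,\Phi_Z' .$$
Consequently, for these cut points,
$$(\theta,f_Z)\ \text{ and }\ (\theta+t,f_{Z+H})\ \text{ have identical class probabilities.}\tag{2.5}$$

*Fixed rules.* Choose $\theta\in J(\Pi_n)$ and $Z=0$. Then $\|H\|_2\le\|a\|_2\le CtN^3\to0$. By Lemma 2, $f_H\in\mathcal B$ for large $n$, so (2.5) contradicts (2.4).

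*Randomized rules.* The density can no longer be chosen to suit the cut points. Instead we use a prior for $Z$ that is nearly invariant under each of the maps $Z\mapsto Z+H$.

By Lemma 1 and Fubini's theorem, there is a nonrandom $\theta=\theta_n\in J$ with $P(\theta\in J(\Pi_n))\ge7/8$. Put $\eta=(tN^4)^{1/2}$, so that $\eta\to0$. Let $B$ be a Brownian motion independent of $\Pi_n$, and let $Z$ solve
$$dZ=-N^2Z\,dx+\eta N\,dB,\qquad Z(0)=0 .\tag{2.6}$$
Then $EZ^2(x)\le\eta^2/2$ for every $x$. Thus $\|Z\|_2\to_p0$, and $f_Z\in\mathcal B$ with probability tending to one. Let $Q_0$ and $Q_1$ be the laws of the data, including $\Pi_n$, under $(\theta,f_Z)$ and $(\theta+t,f_Z)$, averaged over $Z$. By (2.4), their total variation distance is at least $3/4-o(1)$.

Condition on a value $\Pi$ of $\Pi_n$ for which $\theta\in J(\Pi)$. The process $H$ is adapted and continuously differentiable, with $H(0)=0$ and
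$$H'=a'(\Phi_Z)(\Phi_Z')^2+a(\Phi_Z)\Phi_Z'Z .$$
Hence $Z+H$ solves (2.6) with $B$ replaced by $B+\int_0^\cdot b$, where
$$b=(H'+N^2H)/(\eta N).$$
From (2.2) and the identity $a'=\chi'''/\chi'-a^2$,
$$\|a\|_\infty\le C\eta^2,\qquad\|a\|_2\le C\eta^2/N,\qquad\|a'\|_2\le C\eta^2N .$$
On the event $\|Z\|_2\le1$ we have $|\log\Phi_Z'|\le R^{1/2}$. A change of variable then gives $\|H\|_2\le C\eta^2/N$ and $\|H'\|_2\le C\eta^2N$. On this event, therefore, $\|b\|_2\le C\eta$.

The solution of the linear equation (2.6) is a fixed measurable function of its driving path. By Lemma 3, the distance between the laws of $Z$ and $Z+H$ tends to zero, uniformly over the values of $\Pi$ under consideration. By (2.5), so does the distance between $Q_0$ and $Q_1$ conditioned on $\Pi_n=\Pi$. The remaining values of $\Pi_n$ have probability at most $1/8$. Thus the distance between $Q_0$ and $Q_1$ is at most $1/8+o(1)$, a contradiction. ∎

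The same argument justifies the remark about equal widths in Section 1. An arithmetic progression of at most $N$ points has fewer than $2N$ distinct midpoints. Some $\theta\in J$ is therefore at distance at least $|J|/(8N)$ from all of them. The construction in Lemma 1 then gives $\|\sigma'\|_\infty\le CN$ and $\|\sigma''\|_2\le CN^2$. The proof for fixed rules applies whenever $\liminf r_nN_n^2=0$.

**Proof of Theorem 2.** We show that, after grouping, a symmetric density can imitate a contiguous asymmetric one.

Pass to a subsequence on which $N^3\le Cn^{1/2}$, and take $J=(0,1)$. Each $J(\Pi_n)$ has measure at least $7/8$, so some $\theta$ belongs to infinitely many of these sets. Fix this $\theta$ and pass to the corresponding further subsequence. Let $\sigma_n$ be given by Lemma 1.

Suppose that $\hat\theta_n$ is adaptive, and define $A_M$ by (2.3) with $r_n=n^{-1/2}$. The closed sets $\{f:(\theta,f)\in A_M\}$ cover $\mathcal F$. By Baire's theorem, one of them contains an open ball $\mathcal B$.

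The ball contains a positive density $f$ whose score $\ell$ is not essentially bounded on $(1,2)$. To obtain one, start with a smooth positive member of $\mathcal B$, multiply its square root by $1+\varepsilon u$, and renormalize. Here $\varepsilon>0$ is small, and $u\in H^1$ is even, nonnegative, compactly supported, and equal to $|x-3/2|^{2/3}$ near $3/2$.

Let $v$ be smooth and even, with compact support in $\{1<|x|<2\}$, and with $|v|\le\gamma$. For large $n$, both
$$f_n=f+n^{-1/2}(\sigma_nv)'\qquad\text{and}\qquad f_n^*=f+n^{-1/2}v'$$
are densities, since $n^{-1/2}\|\sigma_n'\|_\infty\le Cn^{-1/6}$. The first is even. Their distribution functions differ by $n^{-1/2}(\sigma_n-1)v$, which vanishes on $\Pi_n-\theta$. Hence $\hat\theta_n$ has the same law under $f_n(\cdot-\theta)$ as under $f_n^*(\cdot-\theta)$.

Now $f_n\to f$ uniformly, and by (2.2),
$$\|f_n'-f'\|_2\le n^{-1/2}\big(\gamma\|\sigma_n''\|_2+2\|\sigma_n'\|_\infty\|v'\|_2+\|v''\|_2\big)\le C\gamma+o(1).$$
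The perturbation is confined to $\{1\le|x|\le2\}$, where $f$ is bounded away from zero. Thus $\limsup d(f_n,f)\le C\gamma$, with $C$ independent of $v$. Fix $\gamma$ so small that, for every such $v$, $f_n\in\mathcal B$ eventually. Under $f_n^*(\cdot-\theta)$ we then have
$$\limsup P\big(n^{1/2}|\hat\theta_n-\theta|>M\big)\le1/8 .\tag{2.7}$$

On the other hand, $f_n^*$ is a contiguous perturbation of $f$ with bounded score $v'/f$. By property (2) and Le Cam's third lemma, the limit law of $n^{1/2}(\hat\theta_n-\theta)$ under $f_n^*(\cdot-\theta)$ is normal, with variance $I^{-1}(f)$ and mean
$$2I^{-1}(f)\int_1^2\ell v' .$$
These means are unbounded as $v$ varies subject to $|v|\le\gamma$. Otherwise the distributional derivative of $\ell$ on $(1,2)$ would be a finite measure, and $\ell$ would be essentially bounded there. A sufficiently large mean contradicts (2.7). ∎

## 3. The grouping rule and the rate of convergence

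From now on $N_n\to\infty$ and $n$ is large. Replace $N$ by $\min(N,\lceil n^{1/5}\rceil)$. This affects neither the order of $n^{-1/2}+N^{-\alpha}$ nor the conditions for adaptation. Put $h=N^{-2}$, so that $n^{-1/2}=o(h)$.

For the fixed rule set $U=0$. For the randomized rule let $U$ be uniform on $[0,1]$. The cut points are of three kinds.

**C1.** The points $\pm\log(q/j)$, $1\le j\le q$, where $q=\lfloor N/4\rfloor$.

**C2.** For each integer $L\ge1$ such that $m=\lfloor N/(128L^4)\rfloor\ge1$, the points $x\pm h$, where $x$ runs through those members of
$$U+\frac1{Lm}\mathbb Z\qquad\text{and}\qquad-U+\frac1{L(m+1)}\mathbb Z\tag{3.1}$$
that lie in $[-L,L]$.

**C3.** For the randomized rule only, $\lfloor N^{3/4}\rfloor$ equally spaced points spanning each of the windows
$$[V_j-h\log N,\;V_j+h\log N],\qquad 1\le j\le\lfloor N^{1/8}\rfloor .$$
The $V_j$ are standard normal, and independent of each other and of $U$.

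There are at most $N/2$ points in C1, at most $\sum_L16L^2m\le N/4$ in C2, and $o(N)$ in C3. The points in C3 are not used until Section 4.

**Theorem 3.** *Let $N_n\to\infty$. The fixed rule above admits an estimator with rate $n^{-1/2}+N_n^{-3}$. The randomized rule admits an estimator with rate $n^{-1/2}+N_n^{-4}$.*

Let $G$ be the distribution function of $g$, and $G_n$ the empirical distribution function. The latter is observed at every cut point. Put
$$\mathcal K_k=\Big\{(\theta,f):|\theta|\le k,\ I(f)\le k,\ \int_{-k}^kf\ge\tfrac12\Big\}.$$
The word "uniformly" will mean uniformly over $\mathcal K_k$, for each fixed $k$. The inequalities
$$\|g\|_\infty\le\|g'\|_1\le I^{1/2}(f),\qquad\|g'\|_2^2\le I^{3/2}(f)$$
show that $g$ is uniformly bounded and uniformly Hölder continuous of order $1/2$. On an interval $Q$ of length $\delta$, the error of linear interpolation of $G$ between the endpoints is at most
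$$\delta\int_Q|g'|\le\delta^{3/2}\|g'\|_2 .\tag{3.2}$$

The points C1 supply a preliminary estimator. Let $\bar G_n$ interpolate $G_n$ linearly between these points, and equal $0$ to their left and $1$ to their right. With $\phi$ the standard normal density, let $\tilde\theta$ be the unique solution of
$$\int\phi(x-t)\bar G_n(x)\,dx=\tfrac12 .$$

**Lemma 4.** *Uniformly, $\tilde\theta-\theta=O_p(h)$, and $\sup|\bar G_n-G|\to_p0$ on every bounded interval.*

**Proof.** Define $\bar G$ from $G$ in the same way. Then
$$\|\bar G_n-\bar G\|_\infty\le\|G_n-G\|_\infty=O_p(n^{-1/2}).$$
An interval between successive points of C1 has length at most $2e^{|x|}/q$, for each $x$ that it contains. Together with (3.2), this proves the second assertion. It also gives, for $|t|\le k+1$,
$$\int\phi(x-t)|\bar G-G|\,dx\le4q^{-2}\|g'\|_1\sup_xe^{2|x|}\phi(x-t)+\int_{|x|>\log q}\phi(x-t)\,dx\le Ch .$$
The function $t\mapsto\int\phi(x-t)G(x)\,dx$ equals $1/2$ at $\theta$. On $\mathcal K_k$, its derivative is at least $\phi(k+1)/2$ for $|t-\theta|\le1$. Its empirical version is increasing and differs from it by $O_p(h)$ on that interval. The first assertion follows. ∎

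The points C2 refine this estimator. Fix $L$, let $p$ be an integer nearest to $2Lm(m+1)\tilde\theta$, and put
$$\tau=\frac p{2Lm(m+1)},\qquad z_l=U+\frac p{Lm}-\tau+\frac lL\quad(l\in\mathbb Z).$$
Then
$$\tau+z_l=U+\frac{p+lm}{Lm},\qquad\tau-z_l=-U-\frac{p+l(m+1)}{L(m+1)} .$$
Thus the progressions (3.1) contain a sequence of pairs that are exactly symmetric about $\tau$. For the randomized rule, $p$ and $\tau$ do not depend on $U$. Hence, for every measurable $\zeta\ge0$,
$$E\Big[\sum_l\zeta(z_l)\,\Big|\,X_1,\dots,X_n\Big]=L\int\zeta .\tag{3.3}$$

Let $\psi$ be odd and infinitely differentiable, and vanish outside $[-R_\psi,R_\psi]$. Define
$$D(t)=\frac1{2L}\sum_l\psi'(z_l)\,[G_n(t+z_l)+G_n(t-z_l)-1].$$
Let $\hat D$ be the affine function that agrees with $D$ at $\tau-h$ and $\tau+h$, and let $\hat c$ be its slope. Call $(\psi,L)$ *available* if $m\ge1$ and $|\tau|+R_\psi\le L$. In that case $\hat D$ can be computed from the grouped data.

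To describe the interpolation error, put $\Delta=\theta-\tau$. For a function $K$, real $a$, and $\Lambda\ge1$, define
$$\beta_a(x;K)=\frac{h+a}{2h}[K(x+h-a)-K(x-h+a)]-\frac{h-a}{2h}[K(x+h+a)-K(x-h-a)]$$
and
$$\rho_\Lambda(x;K)=\sup_{|a|\le\Lambda h}|\beta_a(x;K)| .$$
Finally, let
$$b_n=\frac1{2L}\sum_l\psi'(z_l)\,\beta_\Delta(\theta+z_l;G).\tag{3.4}$$

**Lemma 5.** *Fix $\psi$, and define $e_n$ and $e_n^*$ by*
$$\hat D(\theta)=-n^{-1}\sum_{i=1}^n\psi(X_i-\theta)+n^{-1/2}e_n+b_n,\qquad\hat c=\int\psi'f+e_n^* .\tag{3.5}$$
*For each fixed $L$, uniformly, $\Delta=O_p(h)$, $e_n=O_p(1)$ and $b_n=O_p(N^{-\alpha})$. For every $k$ and $\gamma>0$,*
$$\lim_{L\to\infty}\limsup_{n\to\infty}\sup_{\mathcal K_k}P(|e_n|+|e_n^*|>\gamma)=0 .\tag{3.6}$$

**Proof.** For fixed $L$, $|\tau-\tilde\theta|\le Ch$. Lemma 4 gives $\Delta=O_p(h)$. With $\lambda=(h+\Delta)/(2h)=O_p(1)$,
$$\hat D(\theta)=\lambda D(\tau+h)+(1-\lambda)D(\tau-h).\tag{3.7}$$
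Write $G_n=G+n^{-1/2}E_n$. By symmetry,
$$G(\theta+u+z)+G(\theta+u-z)-1=G(\theta+z+u)-G(\theta+z-u).$$
Taking $u=h-\Delta$ and $u=-h-\Delta$ shows that (3.7), with $G$ in place of $G_n$, equals $b_n$.

To bound this term, use
$$G(x+u)-G(x-u)=2ug(x)+\int_0^u(u-w)[g'(x+w)-g'(x-w)]\,dw .$$
The terms in $g(x)$ cancel in $\beta_a(x;G)$. Therefore
$$\rho_\Lambda(x;G)\le C_\Lambda h\int_0^{2\Lambda h}|g'(x+w)-g'(x-w)|\,dw .$$
The Cauchy–Schwarz inequality and Fubini's theorem give, respectively,
$$\sup_x\rho_\Lambda(x;G)\le C_\Lambda h^{3/2}\|g'\|_2\tag{3.8}$$
and
$$\int\rho_\Lambda(x;G)\,dx\le C_\Lambda h^2\sup_{|w|\le4\Lambda h}\|g'(\cdot+w)-g'\|_1 .\tag{3.9}$$
On the event $|\Delta|\le\Lambda h$, (3.8) yields $|b_n|\le CN^{-3}$. For the randomized rule, (3.3) and (3.9) yield
$$E[\,|b_n|;\,|\Delta|\le\Lambda h]\le CN^{-4}.$$
Since $\Delta=O_p(h)$, the assertion about $b_n$ follows.

The process $E_n$ is a uniform empirical process composed with $G$, and $G$ is uniformly Lipschitz. Hence $\|E_n\|_\infty=O_p(1)$ uniformly, and the modulus of continuity $\omega_n$ of $E_n$ satisfies
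$$\lim_{\delta\to0}\limsup_n\sup_{\mathcal K_k}P(\omega_n(\delta)>\gamma)=0 .\tag{3.10}$$
For fixed $L$, the contribution of $E_n$ to $n^{1/2}\hat D(\theta)$ is consequently
$$\frac1{2L}\sum_l\psi'(z_l)[E_n(\theta+z_l)+E_n(\theta-z_l)]+o_p(1).$$
Since $\psi'$ is even, this is a Riemann sum of mesh $1/L$ for
$$\int\psi'(z)E_n(\theta+z)\,dz=-n^{-1/2}\sum_i\psi(X_i-\theta).$$
Whatever the value of $z_0$, we obtain
$$|e_n|\le C\{\omega_n(1/L)+L^{-1}\|E_n\|_\infty\}+o_p(1),$$
with $C$ independent of $L$.

Finally, $\|G_n-G\|_\infty=o_p(h)$ and the Hölder continuity of $f$ give
$$\hat c=L^{-1}\sum_l\psi'(z_l)f(z_l)+o_p(1).$$
Hence $|e_n^*|\le CL^{-1/2}+o_p(1)$. All the $o_p$ terms are uniform for fixed $L$, so (3.10) completes the proof. ∎

Fix a sequence $\psi_1,\psi_2,\dots$ of odd, smooth, compactly supported functions that is dense, in the supremum norm, among the odd continuous functions vanishing at infinity. For every $f\in\mathcal F$, it is dense among the odd functions in $L_2(f)$.

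**Proof of Theorem 3.** Consider the available pairs $(\psi_j,L)$ with $j\le L$ and $|\hat c|\ge1/L$. Select the one with smallest $L$, breaking ties by the smallest $j$. Let $\hat\theta_n$ be the zero of its function $\hat D$. If there is no such pair, put $\hat\theta_n=0$.

Fix $(\theta,f)$. Since $\ell$ is odd and nonzero in $L_2(f)$, some $j$ has
$$\int\psi_j'f=\int\psi_j\ell f\ne0 .$$
Given $\gamma>0$, (3.6) provides an $L_0$ such that $(\psi_j,L_0)$ qualifies with probability at least $1-\gamma$ for all large $n$. On that event, $|\hat\theta_n-\theta|$ is at most $L_0$ times the maximum of $|\hat D(\theta)|$ over the finitely many pairs with indices at most $L_0$. By Lemma 5, this maximum is $O_p(n^{-1/2}+N^{-\alpha})$. ∎

## 4. Asymptotic efficiency

This section proves that the necessary conditions for adaptation given by Theorems 1 and 2 are also sufficient.

**Theorem 4.** *The fixed rule of Section 3 admits an adaptive estimator if $N_n/n^{1/6}\to\infty$. The randomized rule admits one if $\liminf N_n/n^{1/8}>0$.*

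Such an estimator differs by $o_p(n^{-1/2})$ from Beran's (1978) estimator computed from the exact data. By contiguity, the two have the same limit laws under the local perturbations considered in that paper.

The delicate case is the randomized rule with $N\asymp n^{1/8}$. By (3.9), the interpolation error is $o_p(n^{-1/2})$ for each fixed $f$, $\psi$ and $L$. Efficiency requires increasingly many functions $\psi_j$, and the number that can safely be used depends on the unknown $f$. The windows C3 allow this number to be estimated, because they sample the same roughness of $G$ that affects the randomly placed points C2.

Let $n'=\lfloor n^{7/8}\rfloor$. Let $G_j^*$ be the linear interpolant, at the points of the $j$th window in C3, of the empirical distribution function of $X_1,\dots,X_{n'}$. For fixed $\Lambda$ and $\log N\ge2\Lambda$, define
$$T_n(\Lambda)=\int\min\{1,n^{1/2}\rho_\Lambda(x;G)\}\,\phi(x)\,dx$$
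and the statistic
$$\hat T_n(\Lambda)=\frac1{\lfloor N^{1/8}\rfloor}\sum_j\min\{1,n^{1/2}\rho_\Lambda(V_j;G_j^*)\}.$$

**Lemma 6.** *Suppose that $\liminf N_n/n^{1/8}>0$, and fix $\Lambda$. Then $T_n(\Lambda)\to0$ at each $(\theta,f)$. Moreover, $\hat T_n(\Lambda)-T_n(\Lambda)\to_p0$ uniformly.*

**Proof.** We have $n^{1/2}h^2=O(1)$. The first assertion follows from (3.9) and the continuity of translation in $L_1$.

For the second, condition on $V_j$. The spacing in the window is $O(N^{-11/4}\log N)$. By (3.2), the error in interpolating $G$ there is
$$O(N^{-33/8}\log^{3/2}N)=o(n^{-1/2}).$$

The window has probability $\pi\le Ch\log N$ under $G$. Consider the difference between $G$ and the empirical distribution function of the first $n'$ observations. Its oscillation over the window has expectation at most $C(\pi/n')^{1/2}$. To see this, condition on the number $\nu$ of these observations in the window. The Dvoretzky–Kiefer–Wolfowitz inequality bounds the conditional expectation by $C\nu^{1/2}/n'+|\nu/n'-\pi|$, and $\nu$ is binomial. Also
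$$n\pi/n'\le Cn^{-1/8}\log n\to0 .$$

Thus the oscillation of $G_j^*-G$ over the window has expectation $o(n^{-1/2})$, uniformly in the parameter and in $V_j$. For $|a|\le\Lambda h$, the functional $\beta_a(V_j;\cdot)$ is a combination of two increments within the window, with bounded coefficients. Therefore
$$n^{1/2}E|\rho_\Lambda(V_j;G_j^*)-\rho_\Lambda(V_j;G)|\to0$$
uniformly. If each $G_j^*$ is replaced by $G$, then $\hat T_n(\Lambda)$ becomes an average of independent variables in $[0,1]$ with mean $T_n(\Lambda)$. Chebyshev's inequality finishes the proof. ∎

**Proof of Theorem 4.** We first construct an estimator from $k$ estimating functions, and then choose $k$.

Let $\Psi=(\psi_1,\dots,\psi_k)^\top$, and put
$$c=\int\Psi'f=\int\Psi\ell f,\qquad\Sigma=\int\Psi\Psi^\top f+k^{-1}\mathrm{Id},$$
$$\ell_k=c^\top\Sigma^{-1}\Psi,\qquad I_k=c^\top\Sigma^{-1}c .$$
The vector $\Sigma^{-1}c$ minimizes $\int(w^\top\Psi-\ell)^2f+|w|^2/k$ over $w$. By density of the $\psi_j$, the minimum tends to zero as $k\to\infty$. Hence $\ell_k\to\ell$ in $L_2(f)$, and $I_k=\int\ell_k\ell f\to I(f)$. Every parameter therefore belongs, for all large $k$, to
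$$\mathcal M_k=\{(\theta,f)\in\mathcal K_k:I_k\ge1/k\}.$$

For a given $L$, let $\hat D$, $\hat c$ and $b_n$ now denote the vectors with components corresponding to $\psi_1,\dots,\psi_k$. Set
$$\hat\Sigma=\int(\Psi\Psi^\top)(x-\tilde\theta)\,d\bar G_n(x)+k^{-1}\mathrm{Id}.$$
By Lemma 4 and integration by parts, $\hat\Sigma-\Sigma\to_p0$ uniformly. If all $k$ pairs $(\psi_j,L)$ are available and $\hat c\neq0$, let $\hat\theta_{n,k}$ be the zero of $\hat c^\top\hat\Sigma^{-1}\hat D(t)$. Then
$$\hat\theta_{n,k}-\theta=-\frac{\hat c^\top\hat\Sigma^{-1}\hat D(\theta)}{\hat c^\top\hat\Sigma^{-1}\hat c}.\tag{4.1}$$
Otherwise put $\hat\theta_{n,k}=0$. Define
$$\delta_{n,k}=n^{1/2}(\hat\theta_{n,k}-\theta)-n^{-1/2}I_k^{-1}\sum_{i>n'}\ell_k(X_i-\theta).$$

On $\mathcal M_k$, the quantities $c$, $\Sigma$, $\Sigma^{-1}$ and $I_k^{-1}$ are bounded. Thus the coefficient of $\hat D(\theta)$ in (4.1) is a bounded Lipschitz function of $(\hat c,\hat\Sigma)$ in a neighborhood of $(c,\Sigma)$, with radius and constants depending only on $k$. The vector $n^{-1/2}\sum_i\Psi(X_i-\theta)$ is uniformly $O_p(1)$, and its first $n'$ terms contribute $o_p(1)$. If $L>k+\max_{j\le k}R_{\psi_j}$, all the pairs are available with probability tending uniformly to one.

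By Lemma 5, we can therefore fix $L=L_k$ and a constant $C_k$ such that
$$\limsup_n\sup_{\mathcal M_k}P\big(|\delta_{n,k}|>k^{-1}+C_kn^{1/2}|b_n|\big)\le2^{-k}.\tag{4.2}$$

We next define what it means for $k$ to be *accepted*, in such a way that
$$\limsup_n\sup_{\mathcal M_k}P\big(k\text{ is accepted},\ |\delta_{n,k}|>2/k\big)\le3\cdot2^{-k},\tag{4.3}$$
and
$$P_{\theta,f}(k\text{ is accepted})\to1\qquad\text{for each fixed }k,\theta,f.\tag{4.4}$$

For the fixed rule, accept every $k$. Since $n^{1/2}b_n=O_p(n^{1/2}N^{-3})=o_p(1)$ uniformly, (4.3) follows from (4.2).

For the randomized rule, choose $\Lambda_k$ so that
$$\limsup_n\sup_{\mathcal M_k}P(|\Delta|>\Lambda_kh)\le2^{-k}.\tag{4.5}$$
Let $R=\max_{j\le k}R_{\psi_j}$. When $|\Delta|\le\Lambda_kh$, (3.4) gives
$$|b_n|\le C\sum_{|z_l|\le R}\rho_{\Lambda_k}(\theta+z_l;G).$$
The function $\min(1,\cdot)$ is subadditive on $[0,\infty)$, and $\phi$ is bounded away from zero on $[-k-R,k+R]$. Markov's inequality and (3.3) thus provide a constant $C_k'>0$ such that, on $\mathcal M_k$,
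$$P\big(C_kn^{1/2}|b_n|>k^{-1},\ |\Delta|\le\Lambda_kh\big)\le C_k'\,T_n(\Lambda_k).\tag{4.6}$$

Put $\gamma_k=2^{-k-1}/C_k'$. Accept $k$ if $\log N\ge2\Lambda_k$ and $\hat T_n(\Lambda_k)\le\gamma_k$. At parameters with $T_n(\Lambda_k)\le2\gamma_k$, the right side of (4.6) is at most $2^{-k}$. At all other parameters, acceptance requires $|\hat T_n(\Lambda_k)-T_n(\Lambda_k)|>\gamma_k$. By Lemma 6, the probability of this event tends uniformly to zero. Together with (4.2) and (4.5), these bounds prove (4.3). Lemma 6 also gives (4.4).

None of the constants just chosen depends on the unknown parameter. By (4.3), there is a nonrandom sequence $k_n\to\infty$ such that, for all large $n$ and every $k\le k_n$, the supremum in (4.3) is at most $4\cdot2^{-k}$. Let $\hat k$ be the largest accepted $k\le k_n$, or $1$ if there is none. Define
$$\hat\theta_n=\hat\theta_{n,\hat k}.$$

Fix $(\theta,f)$. By (4.4), $\hat k\to_p\infty$. If $k_0$ is so large that $(\theta,f)\in\mathcal M_k$ for all $k\ge k_0$, then
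$$\limsup_nP\big(|\delta_{n,\hat k}|>2/k_0\big)\le\sum_{k\ge k_0}4\cdot2^{-k}.$$
Hence $\delta_{n,\hat k}\to_p0$.

The index $\hat k$ depends only on $X_1,\dots,X_{n'}$ and the $V_j$. Given these variables,
$$n^{-1/2}\sum_{i>n'}\big(I_{\hat k}^{-1}\ell_{\hat k}-I^{-1}(f)\ell\big)(X_i-\theta)$$
has mean zero, because the function being summed is odd. Its conditional variance is at most
$$\int\big(I_{\hat k}^{-1}\ell_{\hat k}-I^{-1}(f)\ell\big)^2f ,$$
which tends to zero in probability. Finally, $n^{-1/2}\sum_{i\le n'}\ell(X_i-\theta)\to_p0$. Combining these three limits gives property (2). ∎
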